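\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cm}[1]{\|#1\|_{\calH^1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{assume}{Assumption}
\numberwithin{equation}{section}

\title[Query Complexity of Relative Entropy Minimization]{The Query Complexity of Relative Entropy Minimization over Hilbert Spaces with Fixed Covariance}
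\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Gaussian with prescribed covariance can be fitted to a measure on a Hilbert space by minimizing relative entropy over its mean. Simpson and Watkins proved that truncated Robbins-Monro finds the minimizer of a strongly convex problem of this kind. We ask how fast any algorithm can do so. Consider strongly convex problems whose potential has $r\geq 2$ derivatives controlled in Gaussian mean square. We prove that every adaptive randomized algorithm making $n$ exact pointwise queries has worst case error at least $c\,\delta_n^r/\sqrt n$ in the Cameron-Martin norm. Here $\delta_n$ is, up to a constant, the least radius for which $n$ balls cover the Cameron-Martin unit ball. The bound holds for every covariance, and for $r=2$ it holds even among convex potentials with uniformly bounded Hessian. Under a regularity condition on the eigenvalues, it is attained by an algorithm using values and gradients. For the Brownian bridge the optimal error is of order $n^{-1/2}(\log n)^{-r}$. For its truncation to $D$ modes it is of order $n^{-1/2-r/D}\min\{D,\log n\}^{-r}$, with constants independent of $D$.
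\end{abstract}

\maketitle

\section{Introduction}

In \cite{PSSW1,PSSW2}, Pinski, Simpson, Stuart and Weber studied the approximation of a probability measure $\mu$ on a separable Hilbert space $(\calH,\inner{\cdot}{\cdot},\norm{\cdot})$ by the Gaussian $\nu$ that minimizes the relative entropy $\calR(\nu\|\mu)=\E^\nu[\log (d\nu/d\mu)]$. The target is specified by a potential $\Phi$ and a reference Gaussian,
\begin{equation}
\frac{d\mu}{d\mu_0}=\frac{1}{Z_\mu}\exp\{-\Phi(u)\},\qquad \mu_0=N(0,C_0).
\end{equation}
Simpson and Watkins \cite{SW} examined the case $\nu=N(m,C_0)$, in which only the mean varies. The mean ranges over the Cameron-Martin space $\calH^1$, with norm $\cm{m}=\norm{C_0^{-1/2}m}$, and the objective is
\begin{equation}\label{e:J}
J(m)=\calR(\nu\|\mu)=\E[\Phi(m+v)]+\tfrac12\cm{m}^2+\log Z_\mu,\qquad v\sim\mu_0 .
\end{equation}
In this work we determine how accurately its minimizer $m_\star$ can be computed from $n$ evaluations of the potential.

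Throughout, $C_0$ is injective and of trace class, with orthonormal eigenvectors $e_k$ and eigenvalues $\sigma_k^2$. The dimension of $\calH$ may be finite. We have centered $\mu_0$ by a translation, and we rescale the norm of $\calH$ so that $1=\sigma_1\geq\sigma_2\geq\cdots$. Thus $v=\sum_k\sigma_k\xi_ke_k$, with i.i.d.\ standard normal $\xi_k$.

\subsection{Robbins-Monro}
The gradient of $J$ in $\calH^1$ is $f(m)=m+C_0\E[\Phi'(m+v)]$. The Robbins-Monro algorithm (RM) \cite{RM} for its root is
\begin{equation}\label{e:rm}
m_{n+1}=m_n-a_{n+1}\{m_n+C_0\Phi'(m_n+v_{n+1})\},\qquad v_n\sim\mu_0\text{ i.i.d.}
\end{equation}
Theorem 3.1 of \cite{SW} shows that a truncated form of \eqref{e:rm} converges to $m_\star$ almost surely, provided that $J$ is strongly convex and the increments have second moments bounded on bounded sets. No rate is given there. The natural one for \eqref{e:rm} is $n^{-1/2}$; see Section \ref{s:rm}.

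Lower bounds for stochastic optimization, such as those of \cite{ABRW}, do not show that this rate is optimal, because they rely on noise supplied by the oracle. In \eqref{e:rm} the oracle is exact. The noise comes from the choice of evaluation points, and another algorithm may choose them better.

\subsection{Queries and Minimal Errors}
A query at $u$ returns $\Phi(u)$ and $\Phi'(u)$. An algorithm makes at most $n$ queries and outputs $\hat m\in\calH^1$. Each query point, and the output, is a measurable function of the earlier answers and an independent random seed. The algorithm knows $C_0$, and only queries are counted. For a class $\calF$ of potentials, let
\begin{equation}
\err_n(\calF)=\inf_{\text{algorithms}}\ \sup_{\Phi\in\calF}\ \E\cm{\hat m-m_\star}.
\end{equation}
Our lower bounds remain valid, with the same proofs, if a query returns all derivatives of $\Phi$ at $u$.

The answer is expressed through the numbers
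\begin{equation}\label{e:delta}
\delta_n=\max_{d\geq1}\Big(\frac{\sigma_1\cdots\sigma_d}{n}\Big)^{1/d}.
\end{equation}
Up to an absolute constant, $\delta_n$ is the least radius for which $n$ balls of $\calH$ cover the unit ball of $\calH^1$ \cite{GKS}, although we will not need this fact. Let $\calF_r$ be the class of strongly convex problems with $r\geq2$ derivatives controlled in mean square, defined by Assumptions \ref{a:smooth} and \ref{a:convex} below. We prove that
\begin{equation}\label{e:main}
\err_n(\calF_r)\asymp \delta_n^r/\sqrt n .
\end{equation}
The lower bound holds for every $C_0$. The upper bound requires Assumption \ref{a:spec} on the eigenvalues, which allows for polynomial decay, exponential decay and finite rank.

Since $\delta_n\geq\sigma_dn^{-1/d}$ for every $d$, no finite smoothness improves the exponent $1/2$ of RM in infinite dimensions. A subpolynomial gain is possible, and \eqref{e:main} gives its order. For the Brownian bridge, which is the reference measure in the path space examples of \cite{SW}, the gain is $(\log n)^r$.

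\subsection{Quadrature and Variational Inference}
Convergence rates for Gaussian variational inference in $\R^d$ can be found in \cite{DBCS,DGG}. The only earlier query lower bound that we know is due to Park, Jang and Chen \cite{PJC}. They optimize the covariance as well, and show that a fixed accuracy requires a number of queries nearly linear in the condition number. Our result concerns the dependence on the accuracy, for fixed conditioning and a fixed reference measure.

The closest results come from numerical integration. Bakhvalov \cite{Bak} obtained the randomized rate $n^{-1/2-r/d}$ for $C^r$ functions on a cube, with constants that depend on $d$. His lower bound attaches random signs to disjoint bumps. For Lipschitz functionals on Wiener space, the bounds of \cite{DMR,CDMR} are $n^{-1/2}(\log n)^{-3/2}$ from below, again by disjoint bumps, and $n^{-1/2}(\log n)^{-1/2}$ from above. Deterministic quadrature under bounds on directional derivatives is studied in \cite{HNUW}, and approximation in Gaussian Sobolev spaces in \cite{AGM}.

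To obtain \eqref{e:main} we need dimensions $d$ as large as $\log n$, so no power of $d$ may be lost. The main new device is to let the bumps overlap. A ball of radius $\sqrt d$ has most of its volume within distance $O(d^{-1/2})$ of its boundary. A bump of height one on most of the ball therefore has curvature of order $d$, but only in the normal direction. We superimpose about $d$ bumps with unrelated normals. The Hessian keeps the same order, while the random sum becomes larger by a factor $\sqrt d$.

\subsection{Outline}
Section \ref{s:lower} gives the assumptions and proves the lower bounds. Section \ref{s:upper} constructs the matching algorithm. The rate is evaluated for several reference measures, and compared with RM, in Section \ref{s:examples}. Section \ref{s:disc} describes what remains open.

\section{Lower Bounds}\label{s:lower}

As in \cite{SW}, potentials are defined on a separable Banach space $X$, continuously embedded in $\calH$, with $\mu_0(X)=1$. One may take $X=\calH$. For $g\in C^j(X)$, derivatives are measured in the operator norm induced by $\calH$,
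\[
\norm{g^{(j)}(u)}=\sup\{|g^{(j)}(u)[h_1,\dots,h_j]| : h_i\in\calH^1,\ \norm{h_i}\leq1\},
\]
with $\norm{g^{(0)}(u)}=|g(u)|$. Fix an integer $r\geq2$ and numbers $\beta>0$, $\alpha\in(0,1]$ and $K\geq\tr C_0$. Our assumptions on the potential are the following.

\begin{assume}\label{a:smooth}
$\Phi\in C^r(X)$, $Z_\mu<\infty$, and for all $m\in\calH^1$ and $0\leq j\leq r$,
\[
\E\norm{\Phi^{(j)}(m+v)}^2\leq\beta^2\exp(\cm{m}^2).
\]
\end{assume}

\begin{assume}\label{a:convex}
$J''(m)[h,h]\geq\alpha\cm{h}^2$ for all $m,h\in\calH^1$.
\end{assume}

These are quantitative forms of the hypotheses used in \cite{SW} for expanding trust regions. Assumption \ref{a:smooth} permits differentiation under the expectation in \eqref{e:J}. Let $\calF_r$ be the class of potentials satisfying both assumptions. Let $\calC_r\subset\calF_r$ consist of those that are convex and $C^\infty$ on $\calH$, with $\sup_u\norm{\Phi^{(j)}(u)}\leq\beta$ for $2\leq j\leq r$.

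For $\delta\in(0,1]$, put
\[
N(\delta)=\#\{k:\sigma_k\geq\delta\},\qquad \Pi(\delta)=\prod_{k\leq N(\delta)}\frac{\sigma_k}{\delta}=\max_{d\geq 1}\prod_{k\leq d}\frac{\sigma_k}{\delta}.
\]
The function $\Pi$ is strictly decreasing, and
\begin{equation}\label{e:Pi}
\Pi(\delta_n)=n,\qquad n^{-1}\leq\delta_n\leq1,\qquad \Pi(t\delta)\geq t^{-N(\delta)}\Pi(\delta)\quad(0<t\leq1).
\end{equation}

\begin{thm}\label{t:lower}
There is $c=c(r,\beta,K)>0$ such that, for every $C_0$ as above and all $n\geq1$,
\[
\err_n(\calF_r)\geq c\,\delta_n^r/\sqrt n .
\]
\end{thm}

\begin{thm}\label{t:convex}
There is $c=c(r,\beta,K)>0$ such that, for every $C_0$ as above and all $n\geq1$,
\[
\err_n(\calC_2)\geq \frac{c\,\delta_n^2}{\sqrt n},\qquad
\err_n(\calC_r)\geq \frac{c\,\delta_n^r}{\omega_n\sqrt n}\quad(r\geq3),
\]
where $\omega_n^2=\log\log(16n)+(\log n)/N(\delta_n)$.
\end{thm}

We identify $\calH^1$ with a sequence space through its orthonormal basis $\{\sigma_ke_k\}$, and write $\partial_k$ for the derivative along $e_k$. Gaussian integration by parts gives two formulas for the coordinates of the gradient:
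\begin{equation}\label{e:stein}
f(m)_k-m_k=\sigma_k\E[\partial_k\Phi(m+v)]=\E[\xi_k\Phi(m+v)].
\end{equation}

\subsection{Overlapping Bumps}
Fix $n$ and let $d=\min\{N(\delta_n),\lfloor\log_2n\rfloor+1\}$. By \eqref{e:Pi},
\begin{equation}\label{e:d}
d\leq n,\qquad \sigma_d\geq\delta_n,\qquad 2^{-d}n\leq\prod_{k\leq d}\frac{\sigma_k}{\delta_n}\leq n .
\end{equation}
The construction uses two absolute constants. The first, $K_1\geq6$, is fixed in Lemma \ref{l:two} and does not depend on the second. The second, $c_1\in(0,1/10]$, is then chosen in Proposition \ref{p:info}. Set
\[
\kappa=\frac{c_1^2}{144},\qquad \ell=\kappa\delta_n,\qquad A=\frac1\ell\diag(\sigma_1,\dots,\sigma_d),\qquad \Delta=\frac{c_1}{\sqrt n}.
\]
In this section, $|\cdot|$ is the Euclidean norm or the volume, $\xi=(\xi_1,\dots,\xi_d)$, and $\E_\xi$ averages over $\xi$ alone. Let $B\subset\R^d$ be the centered ball of radius $\sqrt d$. Since $|B|\leq(2\pi e)^{d/2}$, \eqref{e:d} gives
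\begin{equation}\label{e:mass}
\norm{A^{-1}}\leq\kappa,\qquad \sup_y\PP(A\xi\in y+B)\leq\frac{e^{d/2}}{\det A}\leq\frac{4\kappa}{n}.
\end{equation}

Given $M\geq d$, let $\{y_i\}$ be a Poisson process of intensity $M/|B|$ on
\[
\Omega=\{y\in\R^d:\tfrac14\sqrt d\leq|A^{-1}y|\leq5\sqrt d\}.
\]
Put $\zeta_i=A^{-1}y_i$ and $I(x)=\{i:|x-y_i|\leq\sqrt d\}$. Then $\#I(x)$ is Poisson with mean at most $M$, so $\E[(\#I(x))^2]\leq2M^2$. Fix a smooth $\psi:\R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. The bumps are
\[
\phi_y(x)=\psi(d-|x-y|^2).
\]
A \emph{cutoff} is a smooth function $\chi:\R^d\to[0,1]$, determined by the points $\{y_i\}$, such that
\begin{equation}\label{e:cutoff}
\#I(x)\leq K_1M\ \text{ on }\supp\chi,\qquad \PP(\chi(x)\neq1)\leq\tfrac1{50}\ \text{ for each }x .
\end{equation}

Let $\theta$ be uniform on $\{-1,1\}^d$ and independent of the points. Given $\theta$ and the points, take independent signs $s_i$ with means
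\[
\tau\inner{\theta}{\zeta_i},\qquad \tau=\Delta/\sqrt M .
\]
These means are at most $5\tau d\leq5c_1\leq1/2$ in absolute value. Finally, define
\begin{equation}\label{e:G}
G=\frac{\chi}{\sqrt{Md}}\sum_is_i\phi_{y_i},\qquad z=\E_\xi[\xi\, G(A\xi)]\in\R^d .
\end{equation}
We first show that $n$ queries do not suffice to estimate $z$. Step 3 of the proof is a form of Assouad's method; see \cite{Tsy}.

\begin{prop}\label{p:info}
Let $c_0=2^{-9}$. There are absolute constants $c_1,p_0>0$ such that the following holds for every $M\geq d$ and every cutoff. We have $\E|z|^2\leq64\Delta^2$. Moreover, if $\tilde z$ is computed from $n$ adaptive queries to $G$, and $\calE$ is an event with $\PP(\calE^c)\leq p_0$, then
\[
\E[\,|\tilde z-z|1_{\calE}]\geq c_0\Delta/4 .
\]
\end{prop}

\begin{proof}
There are four steps.
\begin{enumerate}[\upshape 1.]
\item We show that $z$ is correlated with $\theta$. Write $z=(Md)^{-1/2}\sum_i s_iz_i$, where $z_i=\E_\xi[\xi\,(\chi\phi_{y_i})(A\xi)]$. If $i\in I(A\xi)$, then $|\xi-\zeta_i|\leq\kappa\sqrt d\leq\sqrt d/8$, and hence
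\begin{equation}\label{e:support}
|\xi|\leq6\sqrt d,\qquad\inner{\xi}{\zeta_i}\geq d/32 .
\end{equation}
By the Paley-Zygmund and Markov inequalities, $\frac12\sqrt d\leq|\xi|\leq4\sqrt d$ with probability at least $\frac3{16}-\frac1{16}=\frac18$. For such $\xi$, the point $x=A\xi$ satisfies $x+B\subset\Omega$. By \eqref{e:cutoff} and Cauchy-Schwarz,
\[
\E\Big[\chi(x)\sum_i\phi_{y_i}(x)\Big]\geq M\Big(1-\frac1{2d}\Big)^{d/2}-\Big(\frac{2M^2}{50}\Big)^{1/2}\geq\frac M2 .
\]
Given the points, $s_i\theta$ has mean $\tau\zeta_i$. Therefore
\begin{equation}\label{e:corr}
\E\inner{z}{\theta}\geq\frac{\tau}{\sqrt{Md}}\cdot\frac d{32}\cdot\frac18\cdot\frac M2=c_0\sqrt d\,\Delta .
\end{equation}

\item We bound the size of $z$. Given $\theta$ and the points, its mean is $\E_\xi[\xi\bar G(A\xi)]$, where $\bar G$ is obtained from $G$ by replacing each $s_i$ with its mean. By Bessel's inequality, the squared norm of this vector is at most $\E_\xi[\bar G(A\xi)^2]$. Averaging first over $\theta$, we find for each $x$ that
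\[
\E[\bar G(x)^2]\leq\frac{\tau^2}{Md}\E\Big|\sum_i\zeta_i\phi_{y_i}(x)\Big|^2\leq\frac{\tau^2}{Md}\cdot25d\cdot2M^2=50\Delta^2 .
\]
The conditional variance of $z$ is at most $(Md)^{-1}\sum_i|z_i|^2$. By \eqref{e:mass} and \eqref{e:support}, its expectation is at most
\[
\frac{36}{M}\cdot\frac{4\kappa}{n}\,\E\sum_i\E_\xi[\phi_{y_i}(A\xi)]\leq\frac{144\kappa}{n}=\Delta^2 .
\]
Thus $\E|z|^2\leq64\Delta^2$.

\item We show that the queries reveal little about $\theta$. Condition on the points and on the seed of the algorithm. When $x\in\supp\chi$ is queried, disclose all the signs $s_i$ with $i\in I(x)$. For other $x$, disclose nothing. In either case $G$ is then known on a neighborhood of $x$, so the answer to the query is determined. At most $K_1Mn$ signs are disclosed, and we list them one at a time, without repetition.

Let $P_\theta$ be the law of this list, and let $\theta^k$ be $\theta$ with its $k$th coordinate reversed. The relative entropy between two signs with means $a,a'\in[-\frac12,\frac12]$ is at most $\frac43(a-a')^2$. The index of each new sign is determined by the preceding signs, so the chain rule gives
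\[
\sum_{k=1}^d\calR(P_\theta\|P_{\theta^k})\leq\E^{P_\theta}\sum_{i\text{ disclosed}}\tfrac{16}3\tau^2|\zeta_i|^2\leq134K_1c_1^2d .
\]
Let $\bar\theta$ be the conditional mean of $\theta$ given the list, the points and the seed. The mean of $|\bar\theta_k|$ is the total variation distance between the laws of the list given $\theta_k=1$ and given $\theta_k=-1$. By convexity, this is at most the average over $\theta$ of the distance between $P_\theta$ and $P_{\theta^k}$. The Pinsker and Cauchy-Schwarz inequalities now yield
\begin{equation}\label{e:post}
\E|\bar\theta|^2\leq\sum_k\E|\bar\theta_k|\leq\sqrt{67K_1}\,c_1d .
\end{equation}

\item Let $T=256/c_0$, and write $[w]$ for the projection of $w$ onto the centered ball of radius $T\Delta$. By Step 2,
\[
\E|z-[z]|\leq\frac{\E|z|^2}{T\Delta}\leq \frac{c_0\Delta}4 .
\]
By \eqref{e:post}, we can choose $c_1$ so small that
\[
\E\inner{[\tilde z]}{\theta}=\E\inner{[\tilde z]}{\bar\theta}\leq T\Delta\,\E|\bar\theta|\leq c_0\sqrt d\,\Delta/4 .
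\]
Since $|\theta|=\sqrt d$, comparison with \eqref{e:corr} gives $\E|[z]-[\tilde z]|\geq c_0\Delta/2$. But $|[z]-[\tilde z]|\leq\min\{|z-\tilde z|,2T\Delta\}$, so the result holds with $p_0=c_0/(8T)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Control of the Derivatives}
It remains to choose $M$ and $\chi$ so that the derivatives of $G$ are small. Define
\[
\Gamma=\max_{0\leq j\leq r}\sup_x\big(\E_\xi\norm{G^{(j)}(x+A\xi)}^2\big)^{1/2},\qquad
\Gamma_\infty=\max_{0\leq j\leq r}\sup_x\norm{G^{(j)}(x)},
\]
so that $\Gamma\leq\Gamma_\infty$. In this subsection, constants $C$ depend only on $r$. For a unit vector $h$ and $j\leq r+1$, the chain rule gives
\begin{equation}\label{e:bump}
|\partial_h^j\phi_y(x)|\leq C(1+|\inner{x-y}{h}|)^j\,1_{|x-y|\leq\sqrt d}.
\end{equation}

We use three standard facts. The norm of a symmetric multilinear form on $\R^d$ is attained on the diagonal (Banach's theorem). The unit sphere has an $\epsilon$-net of at most $(1+2/\epsilon)^d$ points. If $y$ is uniform on the centered sphere of radius $\rho$, then the even moments of $\inner yh$ are at most those of $N(0,\rho^2/d)$.

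\begin{lem}\label{l:two}
Let $r=2$ and $M=d$. If the absolute constant $K_1$ is large enough, there is a cutoff such that $\Gamma_\infty\leq C$ for all points and all signs.
\end{lem}

\begin{proof}
We remove the set on which too many normals are aligned,
\[
\calB=\Big\{x:\max_{|h|=1}\sum_{i\in I(x)}\big(1+\inner{x-y_i}{h}^2\big)\geq K_1d\Big\}.
\]
The first two of the three steps below prove that
\begin{equation}\label{e:sparse}
\PP(\dist(x_0,\calB)<1)\leq\tfrac1{50}\qquad\text{for every }x_0 .
\end{equation}
They use only that the intensity is at most $d/|B|$, so we may take $x_0=0$.
\begin{enumerate}[\upshape 1.]
\item We dominate the sum by a convex function. With $L=256$ and $t(y)=(|y|^2-d)_+$, let
\[
F_y(w)=\big(\inner wy^2+L^2-Lt(y)\big)_+,\qquad F(w)=\sum_{i:\,|y_i|\leq2\sqrt d}F_{y_i}(w).
\]
Suppose that $|x|\leq1$, $|x-y|\leq\sqrt d$ and $|h|=1$. Then $|y|\leq2\sqrt d$ and $t(y)\leq|\inner{2x}{y}|$. Consequently,
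\[
F_y(h)+F_y(2x)\geq\inner hy^2+(t(y)-L)^2+L^2\geq\tfrac12\big(1+\inner{x-y}h^2\big).
\]
Let $W$ be a $\frac12$-net of the unit sphere, dilated by $4$, with $\#W\leq 5^d$. Its convex hull contains the ball of radius $2$. Since $F$ is convex, $\dist(0,\calB)<1$ implies that $\max_{w\in W}F(w)\geq K_1d/4$.

\item Fix $w\in W$. The exponential formula for Poisson processes, together with $e^{a_+}-1\leq e^a$, gives
\[
\log\E e^{F(w)/L}\leq\frac{d\,e^L}{|B|}\int_{|y|\leq2\sqrt d}e^{\inner wy^2/L}e^{-t(y)}\,dy .
\]
On each centered sphere in the domain, the first factor of the integrand has mean at most $\E e^{\xi_1^2/4}=\sqrt2$. Furthermore,
\[
\int_{\R^d} e^{-t(y)}dy=|B|\int_0^\infty e^{-t}(1+t/d)^{d/2}dt\leq2|B| .
\]
The probability in \eqref{e:sparse} is therefore at most $5^d\exp\{3e^Ld-K_1d/(4L)\}$. This is below $1/50$ for a large absolute $K_1$.

\item We use the regularization of Lasry and Lions \cite{LL}: a bounded $1$-Lipschitz function on a Hilbert space is uniformly within $\epsilon$ of a $1$-Lipschitz function whose gradient is $C/\epsilon$-Lipschitz, with $C$ absolute. Apply it to $\min\{1,\dist(\cdot,\calB)\}$ and mollify. We obtain a smooth $g$, within $1/8$ of this function, whose first two derivatives are bounded by an absolute constant. Both operations are given by explicit formulas, so $g$ depends measurably on the points.

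Set $\chi=\psi(g-\frac14)$. It vanishes on a neighborhood of $\calB$, and equals one at distance at least one from $\calB$. By \eqref{e:sparse}, it is a cutoff. For $x\notin\calB$ and $j\leq2$, \eqref{e:bump} gives $\sum_i|\partial_h^j\phi_{y_i}(x)|\leq CK_1d$. Since $\sqrt{Md}=d$, the product rule gives $\Gamma_\infty\leq C$.\qedhere
\end{enumerate}
\end{proof}

For higher derivatives we use more bumps, and rely on cancellation among the signs.

\begin{lem}\label{l:high}
Let $r\geq3$ and $M=C_1(\log 2n)^{r+2}$, with $C_1=C_1(r)$ large. There is a cutoff such that, with probability at least $1-p_0$, both $\Gamma\leq C$ and $\Gamma_\infty\leq C\omega_n$.
\end{lem}

\begin{proof}
Note that $d\leq2\log2n$ and $1\leq\omega_n^2\leq C\log2n$. There are four steps.
\begin{enumerate}[\upshape 1.]
\item By \eqref{e:support}, $I(x)$ is empty outside the ellipsoid $S=6AB$. Comparing volumes and using \eqref{e:d}, we find a $(1/M)$-net $S'$ of $S$ with $\#S'\leq n(24M^2/\kappa)^d$. For large $C_1$,
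\[
\log\#S'\leq M/2,\qquad \log\#S'\leq Cd\,\omega_n^2 .
\]
Each ball $x+B$ with $x\in S$ lies in a ball $x'+(1+1/d)B$ with $x'\in S'$. The number of points in the latter is Poisson with mean at most $eM$, so it exceeds $6M$ with probability at most $e^{-M}$. Take $\chi\equiv1$ if $\sup_x\#I(x)\leq6M$, and $\chi\equiv0$ otherwise. The second case has probability at most $e^{-M/2}\leq1/50$, so $\chi$ is a cutoff.

\item Fix $x$, a unit vector $h$, an order $j\leq r$ and a number $t\in[1,\omega_n]$. Put $a(y)=\pm t\sqrt{d/M}\,\partial_h^j\phi_y(x)$. By \eqref{e:bump}, $|a|\leq1$ when $C_1$ is large. Also by \eqref{e:bump}, the mean of $|\partial_h^j\phi_y(x)|^2$ over $y\in x+B$ is at most $C$. Given $\theta$, the pairs $(y_i,s_i)$ form a marked Poisson process. Using $e^u\leq1+u+u^2$ for $|u|\leq1$, we get
\[
\log\E\big[e^{\sum_is_ia(y_i)}\mid\theta\big]\leq\frac M{|B|}\int(a^2+5\tau d|a|)\,dy\leq Ct^2d+Ct\Delta d^{3/2}.
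\]
Since $\Delta\leq d^{-1/2}$, the right side is at most $Ct^2d$. For $j\geq1$, the norm of $G^{(j)}(x)$ is at most twice the maximum of $|\partial_h^jG(x)|$ over a $\frac1{2j}$-net of directions. Summing over this net and the two choices of sign,
\begin{equation}\label{e:mgf}
\E\exp\big\{\tfrac12td\,\norm{G^{(j)}(x)}\big\}\leq e^{Ct^2d},\qquad 0\leq j\leq r.
\end{equation}

\item For $T>0$ and $Y\geq0$ we have $Y^2\leq T^2+32e^{dY/2-dT/4}$. The density of $x+A\xi$ is at most $(2\pi)^{-d/2}/\det A\leq10^d/|S|$, whatever the value of $x$. Hence
\[
\Gamma^2\leq T^2+\frac{32\cdot10^d}{|S|}e^{-dT/4}\sum_{j=0}^r\int_S\exp\big\{\tfrac12d\,\norm{G^{(j)}(y)}\big\}\,dy .
\]
Use \eqref{e:mgf} with $t=1$, and let $T$ be a large constant. Then $\E[\Gamma^2]\leq C$, and Markov's inequality gives $\Gamma\leq C$ outside an event of probability $p_0/2$.

\item Now use \eqref{e:mgf} with $t=\omega_n$. A union bound shows that, outside an event of probability $p_0/2$, we have $\norm{G^{(j)}}\leq C\omega_n$ on $S'$ for all $j\leq r$. By \eqref{e:cutoff} and \eqref{e:bump}, $\norm{G^{(j+1)}}\leq C\sqrt M d^{j/2}\leq CM$ everywhere. As $S'$ is a $(1/M)$-net, $\Gamma_\infty\leq C\omega_n$.\qedhere
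\end{enumerate}
\end{proof}

\subsection{Proof of the Lower Bounds}
Theorems \ref{t:lower} and \ref{t:convex} follow from a single reduction.

\begin{proof}
There are three steps.
\begin{enumerate}[\upshape 1.]
\item Let $P$ be the orthogonal projection of $\calH$ onto the span of $e_1,\dots,e_d$. With $b=\beta/(8K)$, and $\eta>0$ to be chosen, define
\[
\Phi(u)=\tfrac b2\norm{Pu}^2+\Psi(u),\qquad \Psi(u)=\eta\ell^rG\big(\ell^{-1}(\inner u{e_k})_{k\leq d}\big).
\]
A query to $\Phi$ amounts to one query to $G$. Since $\Phi$ is bounded below, $Z_\mu<\infty$. Since $\E\norm{m+v}^4\leq40K^2\exp(\cm m^2)$, the quadratic term satisfies the bounds of Assumption \ref{a:smooth} with $\beta/2$ in place of $\beta$. Since $\ell\leq1$, we have $\E\norm{\Psi^{(j)}(m+v)}^2\leq(\eta\Gamma)^2$ for all $m$ and $j\leq r$.

It follows that if $\eta\Gamma\leq b$, then $\Phi\in\calF_r$, and Assumption \ref{a:convex} holds with $\alpha=1$. If $\eta\Gamma_\infty\leq b$, then $\Phi$ is convex and belongs to $\calC_r$.

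\item Suppose that $\eta\Gamma\leq b$. Write $f(m)=(I+bPC_0)m+q(m)$, where $q$ is the gradient of $m\mapsto\E[\Psi(m+v)]$. The map $q$ is $\eta\Gamma$-Lipschitz on $\calH^1$, and $q(0)=\eta\ell^rz$ by \eqref{e:stein}. Strong convexity gives $\cm{m_\star}\leq\cm{f(0)}=\eta\ell^r|z|$.

Given an output $\hat m$, let $\tilde z$ consist of the first $d$ coordinates of $-(I+bPC_0)\hat m/(\eta\ell^r)$. From $f(m_\star)=0$ we obtain
\begin{equation}\label{e:reduce}
|\tilde z-z|\leq\frac{1+b}{\eta\ell^r}\cm{\hat m-m_\star}+\eta\Gamma|z| .
\end{equation}

\item For the class $\calF_r$, let $\calE=\{\Gamma\leq\Gamma_0\}$. For $\calC_r$, let $\calE=\{\Gamma_\infty\leq\Gamma_0\}$. By Lemmas \ref{l:two} and \ref{l:high}, we have $\PP(\calE^c)\leq p_0$ with $\Gamma_0=C$ for $\calF_r$ and $\calC_2$, and with $\Gamma_0=C\omega_n$ for $\calC_r$, $r\geq3$. Take $\eta=\min\{b,c_0/64\}/\Gamma_0$. On $\calE$, the potential lies in the class under consideration.

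Let $\epsilon$ be the worst case error of an algorithm over that class. Proposition \ref{p:info} and \eqref{e:reduce} give
\[
\frac{c_0\Delta}4\leq\frac{(1+b)\epsilon}{\eta\ell^r}+\frac{c_0\Delta}8 .
\]
Hence $\epsilon\geq c\,\delta_n^r/(\Gamma_0\sqrt n)$, which proves both theorems.\qedhere
\end{enumerate}
\end{proof}

\section{An Optimal Algorithm}\label{s:upper}

To attain the lower bound we need some regularity of the spectrum.

\begin{assume}\label{a:spec}
There is $\vartheta\in(0,2)$ such that, for all $\delta,t\in(0,1]$,
\[
N(t\delta)\leq Kt^{-\vartheta}N(\delta),\qquad N(\delta^{r+1})\leq K^{N(\delta)} .
\]
\end{assume}

\begin{thm}\label{t:upper}
Under Assumption \ref{a:spec}, for each $n\geq1$ there is an algorithm, using at most $n$ queries of $\Phi$ and $\Phi'$, such that
\[
\sup_{\Phi\in\calF_r}\E\cm{\hat m-m_\star}^2\leq C\delta_n^{2r}/n .
\]
The constant depends only on $r,\alpha,\beta,K$ and $\vartheta$.
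\end{thm}

All constants in this section depend only on these five parameters. With $N=N(\delta)$, we have
\begin{equation}\label{e:tail}
N\delta^2\leq K,\qquad\sum_{k>N}\sigma_k^2\Big(1+2\log\frac\delta{\sigma_k}\Big)\leq CN\delta^2 .
\end{equation}
The first bound follows from $\tr C_0\leq K$. For the second, group the indices with $2^{-i-1}\delta\leq\sigma_k<2^{-i}\delta$, and note that there are at most $K2^{(i+1)\vartheta}N$ of them.

The algorithm learns approximations of $\Phi$ and its partial derivatives, and uses them as control variates in \eqref{e:stein}.

\subsection{Approximation Spaces}
For $1\leq j\leq r$, let $\calG_j$ be the set of $g\in C^j(X)$ such that
\[
\E\norm{g^{(i)}(m+v)}^2\leq\exp(2\cm m^2)\qquad\text{for all }m\in\calH^1,\ 0\leq i\leq j .
\]
The essential feature of the next estimate is the factor $1/N$. The idea of assembling a Gaussian approximation from unit cubes with decreasing resolution is used, in fixed dimension, in \cite{DN}.

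\begin{prop}\label{p:width}
Let Assumption \ref{a:spec} hold, let $\delta\in(0,1]$, and let $N=N(\delta)$. There is a space $V_\delta\subset L^2(\mu_0)$, of dimension at most $C^N\Pi(\delta)$, such that
\[
\dist(g,V_\delta)^2\leq C\delta^{2j}/N\qquad\text{for all }g\in\calG_j,\ 1\leq j\leq r .
\]
\end{prop}

\begin{proof}
The functions in $V_\delta$ will depend only on the coordinates $u_k=\inner u{e_k}$ with $k\leq D$, where $D=N(\delta^{r+1})\leq K^N$. There are five steps.
\begin{enumerate}[\upshape 1.]
\item Consider a cell $Q=I_1\times\dots\times I_N\times\R^{D-N}$, whose intervals have length at most $\rho$, where $\rho\geq\delta$. Give $Q$ the conditional Gaussian measure, which is a product measure, and let $\norm\cdot_Q$ be its $L^2$ norm.

On each factor $\R$, take the Hermite basis. On each interval, take the Neumann eigenfunctions of $-\varphi''+U'\varphi'$, where $U(u_k)=u_k^2/(2\sigma_k^2)$. As in \cite{PW}, the substitution $y=e^{-U/2}\varphi'$ turns the nonconstant ones into Dirichlet eigenfunctions of $-y''+(U'^2/4+U''/2)y$. This potential is nonnegative, so the $i$th nonzero eigenvalue is at least $\pi^2i^2/\rho^2\geq i/\rho^2$. Hence the coefficients of $g\in W^{1,2}(Q)$ in the orthonormal product basis satisfy
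\begin{equation}\label{e:oned}
\sum_{\mathbf i}i_k\,g_{\mathbf i}^2\leq\rho_k^2\norm{\partial_kg}_Q^2,\qquad \rho_k=\begin{cases}\rho,&k\leq N,\\ \sigma_k,&k>N.\end{cases}
\end{equation}

Put $\gamma_k=1$ for $k\leq N$, and $\gamma_k=1+2\log(\delta/\sigma_k)$ for $k>N$. Let $w_k=\gamma_k\rho_k^2$. Then $\max_kw_k\leq\rho^2$, and $\sum_kw_k\leq CN\rho^2$ by \eqref{e:tail}. Let $V^1$ be the span of the basis functions with $\sum_k\gamma_ki_k\leq N$. By \eqref{e:tail} and \eqref{e:oned},
\begin{equation}\label{e:first}
\begin{gathered}
\dim V^1\leq e^N\prod_k(1-e^{-\gamma_k})^{-1}\leq C^N,\\
\dist_Q(g,V^1)^2\leq\frac1N\sum_kw_k\norm{\partial_kg}_Q^2 .
\end{gathered}
\end{equation}

\item We iterate this estimate. Give vector fields on $Q$ the squared norm $\sum_kw_k\norm{F_k}_Q^2$. By \eqref{e:oned}, the gradients of functions in $W^{1,2}(Q)$ form a closed subspace. Let $H$ be the orthogonal projection onto it, and define
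\[
V^{j+1}=V^1+\{\tilde g\in W^{1,2}(Q):\nabla\tilde g=HF\text{ for some }F\in(V^j)^D\}.
\]
Then $\dim V^{j+1}\leq\dim V^1+D\dim V^j$, so $V(Q)=V^1+\dots+V^r$ has dimension at most $C^N$.

Given $g$, let $F_k\in V^j$ be the best approximation of $\partial_kg$, and let $\nabla\tilde g=HF$. Since $\nabla(g-\tilde g)=H(\nabla g-F)$, applying \eqref{e:first} to $g-\tilde g$ gives
\[
\dist_Q(g,V^{j+1})^2\leq\frac1N\sum_kw_k\dist_Q(\partial_kg,V^j)^2 .
\]
By induction, for $g\in W^{j,2}(Q)$,
\begin{equation}\label{e:cell}
\begin{split}
\dist_Q(g,V(Q))^2&\leq N^{-j}\sum_{k_1,\dots,k_j}w_{k_1}\cdots w_{k_j}\norm{\partial_{k_1}\cdots\partial_{k_j}g}_Q^2\\
&\leq\frac{C\rho^{2j}}N\,\E\big[\norm{g^{(j)}}^2\mid Q\big].
\end{split}
\end{equation}
In the last line we used $w_{k_1}\leq\rho^2$ and $\sum_{k_1}(\partial_{k_1}\cdots\partial_{k_j}g)^2\leq\norm{g^{(j)}}^2$. Each of the other $j-1$ sums contributes $CN\rho^2$.

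\item We now choose the cells. Let $p=2r+2$ and $L=3p+1$. For $a\in\mathbb Z^N$, put $t_a=\exp\{(|a|_1-LN)_+\}$, and consider the cube on which $(\xi_1,\dots,\xi_N)\in a+[-\frac12,\frac12)^N$. Its $k$th side has length $\sigma_k$ in the variable $u_k$.

If $t_a\leq1/\delta$, divide that side into $\lceil\sigma_k/(\delta t_a)\rceil$ equal parts. This produces cells with $\rho=\delta t_a$. The number of parts is at most $2\sigma_1/(\delta t_a)$ for $k=1$, and at most $2\sigma_k/\delta$ for the other $k\leq N$. The total number of cells is therefore at most
\[
2^N\Pi(\delta)\sum_at_a^{-1}\leq C^N\Pi(\delta).
\]
Let $V_\delta$ consist of the functions that belong to $V(Q)$ on each cell and vanish on the cubes with $t_a>1/\delta$. It has the stated dimension.

\item Let $t(v)=t_a$ on the cube indexed by $a$. Then
\[
t(v)^p\leq1+e^{-p(L-1/2)N}\sum_{s\in\{-1,1\}^N}\exp\Big\{p\sum_{k\leq N}s_k\xi_k\Big\}.
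\]
By the Cameron-Martin formula, each exponential in the sum is $e^{p^2N/2}$ times the density of a shift of $\mu_0$ by a vector of squared norm $p^2N$. Hence, for $g\in\calG_j$ and $i\leq j$,
\begin{equation}\label{e:weight}
\E[t(v)^p\norm{g^{(i)}(v)}^2]\leq1+2^Ne^{-p(L-1/2)N+5p^2N/2}\leq2 .
\end{equation}

\item Let $g\in\calG_j$, and let $\bar g$ be its average over the coordinates $k>D$. The Gaussian Poincar\'e inequality gives
\[
\norm{g-\bar g}_{L^2}^2\leq\sum_{k>D}\sigma_k^2\E[(\partial_kg)^2]\leq\delta^{2r+2}.
\]
Apply \eqref{e:cell} on each cell with those coordinates frozen, and then average over them. By Jensen's inequality,
\[
\dist(\bar g,V_\delta)^2\leq\frac{C\delta^{2j}}N\E[t^{2j}\norm{g^{(j)}}^2]+\E[g^21_{t>1/\delta}].
\]
By \eqref{e:weight}, this is at most $C\delta^{2j}/N+2\delta^{2r+2}$. Since $\delta^2\leq K/N$, the result follows.\qedhere
\end{enumerate}
\end{proof}

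\subsection{Estimation of the Gradient}
Let $W\subset L^2(\mu_0)$ have orthonormal basis $\varphi_1,\dots,\varphi_q$ and orthogonal projection $P_W$. Put $\varrho=q^{-1}\sum_i\varphi_i^2$, draw $s$ independent points $v_l$ from $\varrho\,d\mu_0$, and set
\[
\hat P_Wg=\sum_{i=1}^q\Big(\frac1s\sum_{l=1}^s\frac{g(v_l)\varphi_i(v_l)}{\varrho(v_l)}\Big)\varphi_i .
\]
The coefficients are unbiased. Adding their variances gives
\begin{equation}\label{e:mc}
\E\norm{\hat P_Wg-P_Wg}_{L^2}^2\leq\frac qs\norm g_{L^2}^2 .
\end{equation}
This sampling density is taken from \cite{WW,CM}, and the iteration in Step 1 below follows \cite{WW,Kr}.

\begin{lem}\label{l:grad}
Let Assumption \ref{a:spec} hold, and let $R=\beta/\alpha$. There is a constant $n_0$ such that, for $n\geq n_0$, $\cm m\leq R$ and $\Phi\in\calF_r$, one can compute from $3n$ queries an estimate $\hat f$ with
\[
\E\cm{\hat f-f(m)}^2\leq C\delta_n^{2r}/n .
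\]
\end{lem}

\begin{proof}
There are three steps.
\begin{enumerate}[\upshape 1.]
\item Let $W_i=\sum_{l=0}^iV_{2^{-l}}$ and $L=\lceil2\cdot4^{r+1}K\rceil$. For $g\in\calG_j$, set $g_{-1}=0$ and
\[
g_i=g_{i-1}+\hat P_{W_i}(g-g_{i-1}),
\]
using $L\dim W_i$ new points at level $i$. By orthogonality and \eqref{e:mc},
\[
\E\norm{g-g_i}_{L^2}^2\leq\dist(g,W_i)^2+L^{-1}\E\norm{g-g_{i-1}}_{L^2}^2 .
\]
The numbers $\epsilon_i=4^{-ij}/N(2^{-i})$ satisfy $\epsilon_{i-1}\leq L\epsilon_i/2$ and $\epsilon_0\geq1/K$. Proposition \ref{p:width} and induction therefore give $\E\norm{g-g_i}_{L^2}^2\leq C\epsilon_i$.

\item Stop at $\delta=2^{-i}$, and write $\hat g=g_i$ and $N=N(\delta)$. By \eqref{e:Pi}, $\Pi$ at least doubles from one level to the next. The total number of points is thus at most $C_2^{N}\Pi(\delta)\leq\Pi(\delta/C_2)$, for a constant $C_2\geq1$.

Take for $\delta$ the power of two in $[C_2\delta_n,2C_2\delta_n)$. We have $\delta\leq1$ as soon as $n\geq\Pi(1/C_2)$, and $\Pi(1/C_2)\leq C_2^{KC_2^2}=:n_0$. Then at most $n$ points are used, they do not depend on $g$ or $j$, and
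\begin{equation}\label{e:learn}
\E\norm{g-\hat g}_{L^2}^2\leq C\delta^{2j}/N,\qquad g\in\calG_j .
\end{equation}

\item After division by $\beta e^{R^2}$, the function $g=\Phi(m+\cdot)$ lies in $\calG_r$, and each $h_k=\partial_k\Phi(m+\cdot)$ lies in $\calG_{r-1}$. The same $n$ queries yield $\hat g$ and all the $\hat h_k$. We use a different formula from \eqref{e:stein} for low and for high modes.

For $k\leq N$, the numbers $\E[\xi_kg]$ are the coefficients of $P_Wg$, where $W$ is the span of $\xi_1,\dots,\xi_N$. Estimate $P_Wg$ by $P_W\hat g+\hat P_W(g-\hat g)$, with $n$ new points. For $k>N$, estimate $\int h_k\,d\mu_0$ by $\int\hat h_k\,d\mu_0$ plus the average of $h_k-\hat h_k$ over $n$ further samples from $\mu_0$, common to all $k$. By \eqref{e:mc}, \eqref{e:learn} and \eqref{e:tail}, the total mean square error is at most
\[
\frac Nn\cdot\frac{C\delta^{2r}}N+\sum_{k>N}\frac{\sigma_k^2}n\cdot\frac{C\delta^{2r-2}}N\leq\frac{C\delta_n^{2r}}n .\qedhere
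\]
\end{enumerate}
\end{proof}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem \ref{t:upper}]
There are two steps.
\begin{enumerate}[\upshape 1.]
\item Since $\cm{f(0)}\leq\beta$, the minimizer lies in the closed centered ball $U\subset\calH^1$ of radius $R=\beta/\alpha$. On $U$ we have $\alpha\leq J''\leq\Lambda$, where $\Lambda=1+\beta e^{R^2/2}$. The map $m\mapsto m-f(m)/\Lambda$, followed by projection onto $U$, is therefore a contraction of $U$. Its fixed point is $m_\star$, and its ratio is at most $\lambda=1-\alpha/\Lambda$.

\item Start from $0$ and apply this map $T=\lceil(r+\frac12)\log n/\log(1/\lambda)\rceil$ times. In the $i$th step from the end, replace $f$ by the estimate of Lemma \ref{l:grad} with parameter $n_i=\lfloor n/(6i^2)\rfloor$. The number of queries is at most $3\sum_in_i\leq n$.

When $n$ exceeds a constant, $n_i\geq\max\{n_0,n/(12i^2)\}$ for all $i\leq T$. By \eqref{e:Pi}, $\delta_{n_i}\leq(n/n_i)\delta_n$ and $\lambda^T\leq\delta_n^r/\sqrt n$. Minkowski's inequality gives
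\[
\big(\E\cm{\hat m-m_\star}^2\big)^{1/2}\leq R\lambda^T+\frac{C\delta_n^r}{\sqrt n}\sum_{i\geq1}\lambda^{i-1}(12i^2)^{r+1/2}\leq\frac{C\delta_n^r}{\sqrt n}.
\]
For the remaining values of $n$, the output $\hat m=0$ suffices.\qedhere
\end{enumerate}
\end{proof}

\begin{cor}\label{c:sharp}
Under Assumption \ref{a:spec}, $\err_n(\calF_r)\asymp\delta_n^r/\sqrt n$. The least worst case value over $\calF_r$ of the excess relative entropy $\E[J(\hat m)-J(m_\star)]$ is of order $\delta_n^{2r}/n$. For $r=2$, both statements also hold for $\calC_2$.
\end{cor}

\begin{proof}
Combine the three theorems. For the excess, use that $J(m)-J(m_\star)$ is at least $\frac\alpha2\cm{m-m_\star}^2$ everywhere, and at most $\frac\Lambda2\cm{m-m_\star}^2$ on $U$.
\end{proof}

\section{Examples}\label{s:examples}

\subsection{Path Space and its Discretizations}
Let $C_0$ be the inverse Dirichlet Laplacian on $L^2(0,1)$, or its restriction to the first $D$ modes. After our rescaling, $\sigma_k=1/k$ for $k\leq D\leq\infty$, and $N(\delta)=\min\{D,\lfloor1/\delta\rfloor\}$. Assumption \ref{a:spec} holds with $\vartheta=1$ and $K=2^{r+1}$, for every $D$.

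To evaluate \eqref{e:delta}, note that $d/e\leq(d!)^{1/d}\leq d$, and that $n^{-1/d}/d$ increases up to $d=\log n$ and then decreases. For $n\geq3$, Corollary \ref{c:sharp} becomes
\begin{equation}\label{e:bridge}
\err_n(\calF_r)\asymp\frac{n^{-1/2-r/D}}{\min\{D,\log n\}^{r}},
\end{equation}
with constants independent of $D$ and $n$. For fixed $D$ this is Bakhvalov's exponent. Once $D\geq\log n$, the discretized problem is as hard as the continuum problem, whose rate is $n^{-1/2}(\log n)^{-r}$. For $D=\infty$, the factor $\omega_n$ in Theorem \ref{t:convex} is of order $\sqrt{\log\log n}$.

The globally convex path space example of \cite{SW} belongs to this setting. There
\[
\Phi(u)=\epsilon^{-1}\int_0^1V(\bar m(t)+u(t))\,dt,\qquad V(x)=\tfrac12x^2+\tfrac14x^4,
\]
where $\bar m$ interpolates the boundary values linearly. With $X=C[0,1]$, we have $\norm{\Phi^{(j)}(u)}\leq C\epsilon^{-1}(1+\norm u_\infty)^4$ for $j\leq2$. Since $\Phi$ is convex and $\calH^1$ embeds in $X$, it lies in $\calF_2$ with $\alpha=1$ and a suitable $\beta$.

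\subsection{Other Reference Measures}
If $\sigma_k\asymp k^{-s}$ with $s>1/2$, then $N(\delta)\asymp\delta^{-1/s}$. If $\sigma_k=e^{-s(k-1)}$ with $s>0$, then $N(\delta)\asymp1+\log(1/\delta)$. Assumption \ref{a:spec} holds in both cases, for a suitable $K$. Optimizing in \eqref{e:delta}, we find that $\err_n(\calF_r)$ is of order
\[
n^{-1/2}(\log n)^{-sr}\qquad\text{and}\qquad n^{-1/2}\exp\big\{-r\sqrt{2s\log n}\big\},
\]
respectively.

\subsection{Comparison with Robbins-Monro}\label{s:rm}
On $\calC_2$ the gradient grows at most linearly, so \eqref{e:rm} needs no truncation. For a fixed starting point, the mean square error $u_n=\E\cm{m_n-m_\star}^2$ satisfies
\[
u_{n+1}\leq(1-2a_{n+1}+Ca_{n+1}^2)u_n+Ca_{n+1}^2 .
\]
The choice $a_n=1/n$ gives $u_n\leq C/n$, uniformly over $\calC_2$.

No deterministic step sizes do better. Take $\Phi(u)=\frac b2\inner u{e_1}^2$, for which $m_\star=0$, and suppose that the first coordinate $x_n$ of $m_n$ starts at $x_0\neq0$. With $t=(1+b)a_{n+1}$ and $s=b/(1+b)$,
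\[
\E[x_{n+1}^2]=(1-t)^2\E[x_n^2]+t^2s^2\geq\big(1/\E[x_n^2]+s^{-2}\big)^{-1}.
\]
Thus $\E[x_n^2]\geq(x_0^{-2}+ns^{-2})^{-1}$, and since $x_n$ is Gaussian, $\E|x_n|\geq c/\sqrt n$. Under Assumption \ref{a:spec}, the worst case error of optimally tuned RM on $\calC_2$ therefore exceeds the optimum by a factor of order $\delta_n^{-2}$. For the Brownian bridge, this factor is $(\log n)^2$.

\section{Discussion}\label{s:disc}

For regular spectra, we have found the order of the minimal error in the strongly convex, fixed covariance problem of \cite{SW}. The result counts queries only. The algorithm of Section \ref{s:upper} serves to show that the lower bound is sharp. Its constants are large, and we have not optimized their dependence on $\alpha$ and $\beta$.

Two related questions remain open. First, for $r\geq3$ our bounds match on $\calF_r$, but on the smaller class $\calC_r$ they differ by the factor $\omega_n$. Removing it with our method would require a cutoff that depends on the signs, and such a cutoff could disclose information to the algorithm.

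Second, our algorithm uses values of $\Phi$, whereas RM uses only $\Phi'$. The lower bounds apply to gradient methods as well. If the high mode estimator in Lemma \ref{l:grad} is used for every $k$, then only gradients are needed, but for the Brownian bridge the resulting bound exceeds \eqref{e:bridge} by a factor $\sqrt{\log n}$. We do not know how much of this loss is necessary.

\end{document}
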